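# THE EXACT PRICE OF EMBEDDING NOISE THAT DOES NOT FOLLOW THE LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding noise in supervised fine-tuning (SFT) was recently reported to work best when its variance has the shape of the learning rate (LR), even when every competing shape receives its own tuned peak. We ask how much of a wrong shape can be repaired by tuning the peak, and we answer in the small-LR limit near a manifold of minimizers. In this limit, minibatch noise lowers sharpness, embedding noise lowers input sensitivity, and the ratio of noise variance to LR sets the weight between the two. Noise that follows the LR can reach every optimal trade-off on convex problems, and no other shape can do so on all of them. If the ratio changes monotonically by a factor $\kappa$ during the cooldown, the weighted sum of sharpness and sensitivity after optimal tuning exceeds its minimum by a worst-case factor of exactly $[1-(\kappa-1)\kappa^{-\kappa/(\kappa-1)}]^{-1}$. This holds for SGD and for Adam with a long second-moment memory. Among the twelve mismatched pairs of cosine, linear, step, and warmup stable decay (WSD) shapes, the factor is 1.90 for two and infinite for ten. We also give one explicit LoRA problem on which, for all long horizons, the matching shape wins under each of the four LR schedules.

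## 1 INTRODUCTION

Random noise on token embeddings improves instruction tuning (Jain et al., 2024). Anonymous (2026) proposes AdaNoiseSFT, which keeps the noise variance proportional to the LR. Its main evidence is a $4\times4$ experiment that crosses four LR shapes with four noise shapes. The peak of each mismatched shape, called a *time taper*, is tuned separately. The matching shape still wins under every LR.

The analysis in that work does not explain this outcome. It bounds the gradient bias caused by the noise, and its bias budget under cosine LR is smaller for the linear taper, which loses. It also shows that the LR shape is the largest schedule below a multiple of the LR, but this does not show that a smaller schedule gives a worse model. The experiment therefore raises a question: *why can tuning the peak not compensate for the shape, and how much is lost?*

Our answer rests on a second regularizer. Minibatch noise moves the model along the set of minimizers at a speed proportional to the squared LR. Embedding noise moves it at a speed proportional to the LR times the variance. A taper changes the balance during training. Slow directions then retain the early balance while fast directions adopt the late one, and a single peak cannot make both correct. This paper makes three contributions.

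- We show that following the LR is the only noise shape that loses nothing after tuning on every convex problem.
- We find the exact worst-case loss of every taper whose ratio to the LR is monotone, and a lower bound for all other tapers.
- We prove the ordering of the $4\times4$ experiment on an explicit problem with Low-Rank Adaptation (LoRA) (Hu et al., 2022). The matching shape has exponentially small error, while every tuned taper has at least inverse polynomial error.

## 2 RELATED WORK

**Schedules for noise and regularization.** Small input noise penalizes input derivatives (Bishop, 1995). Hanin and Sun (2021) give joint LR and noise schedules under which linear regression converges to the minimum norm solution. Sharpness is constant in that model, so the trade-off studied here does not arise. The closest idea is due to Defazio (2025), who scales weight decay with the LR to hold a steady state of normalized layers fixed. That argument does not bound the loss of another schedule after tuning.

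**Motion along minimizers.** Label noise makes SGD lower the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022) derive the limiting flow from the method of Katzenberger (1991). Shalova et al. (2024) derive the flow caused by injected noise and identify both time scales used here. Li et al. (2025) identify the sharpness that Adam lowers, and Zhang et al. (2026) refine that analysis. Our Lemma 1 combines these mechanisms for changing schedules, and we do not claim its technique as new. The new results are the comparisons between tuned schedules.

**Worst-case ratios.** Our constant is the price of anarchy of routing with polynomial latencies of degree $\kappa-1$ (Roughgarden, 2003). Our extremal problem contains the cost curve of Pigou's routing example, but the proofs use no result about routing.

## 3 METHOD

### 3.1 SFT near a manifold of minimizers

There are finitely many contexts $i$, each with an embedding $E_i$ and a distribution $\pi_i$ over a finite vocabulary. An example is a uniform context together with a token $y\sim\pi_i$. The model $p_\phi(y\mid i,E)$ is positive and smooth in $(\phi,E)$. We write
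$$\ell(\phi,\xi)=-\log p_\phi(y\mid i,E_i+\xi),\qquad \mathcal L(\phi)=\mathbb E\,\ell(\phi,0).$$

**Assumption 1.** *There is a smooth submanifold $\Gamma$ of parameters on which $p_\phi(\cdot\mid i,E_i)=\pi_i$ for all $i$ and the rank of $\nabla^2\mathcal L$ equals the codimension of $\Gamma$.*

The clean loss $\mathcal L$ takes its minimum $\mathcal L^\star$ on $\Gamma$. The gradient $\hat g_t$ averages $\nabla_\phi\ell(\phi_t,\xi_t)$ over $M$ independent examples that share one draw $\xi_t\sim\mathcal N(0,s_tI)$.

SGD takes the step $-\eta_t\hat g_t$. Adam takes the step $-\eta_tP_tm_t/(1-b_1^t)$. Here $m_t=b_1m_{t-1}+(1-b_1)\hat g_t$ with $m_0=0$, and $P_t=\operatorname{diag}(\hat\psi_t^{1/2}+\epsilon_{\rm A})^{-1}$, where $\hat\psi_t$ is the bias-corrected average of squared gradients with decay $b_2$. We fix $b_1\in[0,1)$ and $\epsilon_{\rm A}>0$.

### 3.2 Sharpness and sensitivity

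We compare points of $\Gamma$ by their *sharpness* $S$ and *sensitivity* $R$:
$$S=\tfrac12\sum_j\chi(\partial_j^2\mathcal L),\qquad R=\tfrac12\,\mathbb E\,\Delta_\xi\ell(\phi,0),\qquad F_c=S+cR.$$
For SGD, $\chi(h)=h$. For Adam, $\chi(h)=\int_0^h(\sqrt{u/M}+\epsilon_{\rm A})^{-1}du$. On $\Gamma$, the Fisher identity $\mathbb E\nabla^2\ell=\mathbb E\nabla\ell\nabla\ell^\top$ holds jointly in $(\phi,\xi)$, so $S,R\ge0$.

The final model is scored by $F_\lambda$ for a given $\lambda>0$. For SGD this score measures robustness. If $\phi\in\Gamma$ and $Z,Z'$ are independent, bounded, and centered with identity covariance, Taylor expansion gives
$$\mathbb E\,\ell(\phi+\sqrt\delta Z,\sqrt{\lambda\delta}Z')=\mathcal L^\star+\delta F_\lambda(\phi)+o(\delta).$$

### 3.3 Schedules

A *shape* is a nonincreasing, right-continuous, piecewise $C^1$ function from $[0,1)$ to $(0,1]$ that starts at 1. Given an LR shape $a$, a noise shape $v$, a *peak* $z\ge0$, and a *horizon* $\Lambda>0$, set
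$$\eta_t=\eta_{\max}a(\tau_t),\qquad s_t=\frac{z\eta_{\max}}{2M}v(\tau_t),\qquad \tau_t=\frac{t-1}T,\qquad T=\Big\lceil\frac{2M\Lambda}{\eta_{\max}^2}\Big\rceil .$$
Noise follows the LR when $v=a$. We write $\gamma=v/a$ and assume that $\gamma(\tau)$ has a limit $\gamma_1\in[0,\infty]$ as $\tau\to1$. The *mismatch* is $\kappa=\max(\gamma_1,1/\gamma_1)$.

We let $\eta_{\max}\to0$. For Adam we also let $b_2\to1$, with $(1-b_2)T\to\infty$ and $(1-b_2)T\le\eta_{\max}^{-1/10}$.

## 4 ANALYSIS

Let $P(\phi)=\operatorname{diag}\chi'(\partial_j^2\mathcal L(\phi))$, and let $\nabla_\Gamma$ be the gradient on $\Gamma$ in the metric $P(\phi)^{-1}$. For SGD this metric is Euclidean.

**Lemma 1** (Slow flow)**.** *Let $\phi_1\in\Gamma$, and suppose that*
$$\dot\theta=-\Lambda\,a(\tau)^2\,\nabla_\Gamma F_{z\gamma(\tau)}(\theta),\qquad\theta(0)=\phi_1,\tag{1}$$
*has a solution in $\Gamma$ on $[0,1]$. Then $\phi_{T+1}\to\theta(1)$ in probability.*

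The proof is in Appendix A.1. The weight $z\gamma(\tau)$ is constant when the noise follows the LR. In that case the LR shape only changes the speed along one fixed path.

We call a problem *convex* if $\Gamma$ is a linear subspace, its metric is a constant multiple of the Euclidean one, and $S,R$ are smooth, positive, and strongly convex on it. Every such pair $(S,R)$ on $\mathbb R^n$ occurs for both optimizers. To see this, take one context with embedding $0\in\mathbb R$, two equally frequent tokens, parameters $(\theta,h)\in\mathbb R^{n+1}$, and the logit
$$2\sqrt{\chi^{-1}(2S(\theta))}\;h+\sqrt{8R(\theta)}\;\xi .$$
Then $\Gamma=\{h=0\}$, and the sharpness and sensitivity are the prescribed functions.

Let $\theta_c^\star$ minimize $F_c$, and let $V(c)=F_c(\theta_c^\star)$. A long stable phase with $a=v=1$ drives the flow to $\theta^\star_z$, uniformly in $z$ by strong convexity. We therefore start the cooldown (1) at $\theta_z^\star$ and denote its endpoint by $\theta^z(1)$.

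**Proposition 1** (Following the LR reaches every optimal trade-off)**.** *On a convex problem with $v=a$, we have $\theta^z(1)=\theta_z^\star$. For every continuous score that is nondecreasing in $S$ and $R$, the infimum over peaks equals the infimum over all of $\Gamma$.*

The proof is in Appendix A.2. To measure what other shapes lose, define
$$\operatorname{Price}(a,v)=\sup_{\text{convex problems}}\ \inf_{z\ge0}\ \frac{F_\lambda(\theta^z(1))}{V(\lambda)}.$$
The peak is tuned separately for each problem, with access to the final score. Rescaling $S$ and $R$ shows that the price does not depend on $\lambda$, $\Lambda$, or the choice between the two optimizers. Let
$$\rho(\kappa)=\frac1{1-(\kappa-1)\kappa^{-\kappa/(\kappa-1)}},\qquad\rho(1)=1,\quad\rho(\infty)=\infty .$$

**Theorem 1** (Exact price of a taper)**.** *For all shapes $a,v$ with mismatch $\kappa$:*

1. *$\operatorname{Price}(a,v)\ge\rho(\kappa)$.*
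2. *If $v/a$ is monotone, then $\operatorname{Price}(a,v)=\rho(\kappa)$.*
3. *$\operatorname{Price}(a,v)=1$ if and only if $v=a$.*

The proof is in Appendices A.3 to A.5. Small mismatches have a first-order cost, since $\rho(\kappa)=1+(\kappa-1)/e+O((\kappa-1)^2)$. A mismatch of 2 costs exactly $4/3$, and $\rho(\kappa)\sim\kappa/\ln\kappa$ for large $\kappa$.

**What the theorem does and does not say.** The upper bound needs no convexity. It holds on any $\Gamma$ where the flow exists and each cooldown starts at a global minimizer of $F_z$. The lower bound is a worst case over problems, so it does not rank two tapers on a given dataset. Both bounds assume a preceding stable phase. Section 5.2 removes this assumption for one problem.

## 5 SCHEDULE COMPARISONS

### 5.1 Prices of the standard shapes

We use the four shapes of Anonymous (2026), without warmup. Cosine is $\cos^2(\pi\tau/2)$ and linear is $1-\tau$. Step starts at 1 and halves at $\tau=0.5$, $0.75$, and $0.9$. WSD equals 1 until $\tau=1/2$ and $\sin^2(\pi\tau)$ afterwards.

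| LR shape | Cosine noise | Linear noise | Step noise | WSD noise | Fixed noise |
|---|---|---|---|---|---|
| Cosine | **1** | ∞ | ∞ | 1.90 | ∞ |
| Linear | ∞ | **1** | ∞ | ∞ | ∞ |
| Step | ∞ | ∞ | **1** | ∞ | 2.86 |
| WSD | 1.90 | ∞ | ∞ | **1** | ∞ |

Table 1: **Prices after tuning the peak.** The finite off-diagonal entries are $\rho(4)$ and $\rho(8)$, rounded.

The ratio of WSD to cosine is $\cos^{-2}(\pi\tau/2)$ on the first half and $4\sin^2(\pi\tau/2)$ on the second, so it increases from 1 to 4. Fixed noise under step LR has a ratio that increases from 1 to 8. In every other mismatched cell, $\gamma_1$ is 0 or $\infty$.

Theorem 1 also settles the coupling exponent in $v=a^\beta$. The ratio is monotone, with $\kappa=a(1^-)^{-|\beta-1|}$. If the LR decays to zero, every $\beta\ne1$ has infinite price.

### 5.2 LoRA case study

Take $N$ contexts with embeddings $e_1,\dots,e_N\in\mathbb R^N$ and two equally frequent tokens. Context $j$ has the logit $e_{j+1}^\top W(e_j+\xi)$, with indices modulo $N$. Here $W=W_0+BA$, the factors $A,B\in\mathbb R^{N\times N}$ are trained by SGD, and $W_0=\operatorname{diag}(w_1,\dots,w_N)$ has distinct entries $w_j>1$.

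Let $\Gamma$ be the set where $A$ is invertible and $W_{j+1,j}=0$ for all $j$. The Fisher identity gives
$$S=\frac{\|A\|_F^2+\|B\|_F^2}{8N},\qquad R=\frac{\|W\|_F^2}{8N}.$$
We take $\lambda=1$. The optimum then clips the singular values of the pretrained matrix at 1. Training starts at $A=-B=\sqrt{q_0}\,I$ for any fixed $q_0>0$, with no added stable phase. Let $\operatorname{Gap}(v,z)=F_1(\theta(1))-\min_\Gamma F_1$.

Call a shape *analytic* if it has finitely many pieces, each analytic on a neighborhood of its closed interval.

**Theorem 2** (Separation on one LoRA problem)**.** *Let $a,v$ be analytic shapes such that $\gamma$ is not constant on any interval $(\tau_0,1)$. Suppose that $1-z\gamma$ changes sign at most $N-3$ times for every $z$. Then there are $\mu,C>0$ such that, for all large $\Lambda$,*
$$\operatorname{Gap}(a,1)\le e^{-\mu\Lambda},\qquad \inf_{z\ge0}\operatorname{Gap}(v,z)\ge\Lambda^{-C}.$$
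*With $N=10$, the hypotheses hold for all twelve mismatched pairs of the four standard shapes.*

The proof is in Appendix A.6. Now fix a large $\Lambda$ and any finite grid of peaks that contains 1. By Lemma 1, the matching shape has the best tuned score under all four LR schedules for SGD itself, with probability tending to one as $\eta_{\max}\to0$.

## 6 CONCLUSION

Near a manifold of minimizers, the ratio of noise variance to LR determines which objective training descends. Following the LR keeps this objective fixed, so tuning the peak selects an optimal trade-off. For a monotone ratio, the worst-case loss that remains after tuning is exactly $\rho(\kappa)$.

## LIMITATIONS

The results concern small LRs, order $\eta_{\max}^{-2}$ updates, and noise variance of order $\eta_{\max}$. Targets must be random given the context, so the model does not cover memorization of unique responses. We score sharpness and sensitivity, and we do not show that they cause the reported benchmark gains. The Adam result needs a long second-moment memory and uses Adam's own sharpness. Theorem 2 uses SGD with a full-rank diagonal initialization. For nonmonotone ratios with finite $\kappa$, the exact price remains open.

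## A PROOFS

The letters $C$ and $\mu$ denote positive constants that may change between lines. In Appendices A.2 to A.5 we rescale so that $\lambda=1$ and the flow is $\dot\theta=-a^2\nabla F_c$, with $c=z\gamma(\tau)$. We also write $G_c=F_c/(1+c)$ and $G_\infty=R$. On a convex problem, the minimizer $\theta^\star_c$ of $G_c$ is continuous in $c\in[0,\infty]$.

### A.1 Proof of Lemma 1

Write $\eta=\eta_{\max}$. SGD is the case $P_t=I$, $b_1=0$. The symbol $\mathbb E_t$ conditions on the history before update $t$.

**The limit map.** For a positive diagonal matrix $P$, let $\Phi_P(\phi)$ be the limit of the flow $\dot\phi=-P\nabla\mathcal L$. The limit map of a smooth flow is $C^2$ near a normally attracting manifold of fixed points (Falconer, 1983). Applied to the pair $(\phi,P)$, this shows that $\Phi$ is jointly $C^2$ near $\Gamma$. Since $\Phi_P$ is the identity on $\Gamma$, locally
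$$\|\Phi_P(\phi)-\Phi_{P'}(\phi)\|\le C\operatorname{dist}(\phi,\Gamma)\|P-P'\|.\tag{2}$$
Invariance along the flow gives $\partial\Phi_PP\nabla\mathcal L=0$. Let $\nabla^P$ be the gradient on $\Gamma$ in the fixed metric $P^{-1}$. After the substitution $\phi=P^{1/2}\phi'$, the formulas of Li et al. (2022, Sections 4 and 5) state that on $\Gamma$
$$\partial\Phi_PP\nabla f=\nabla^Pf,\qquad\partial^2\Phi_P[P\nabla^2\mathcal LP]=-\tfrac12\nabla^P\operatorname{tr}(P\nabla^2\mathcal L).\tag{3}$$

**Localization.** Replace $\xi_t$ by zero when $\|\xi_t\|>1$. This changes the run with probability at most $CTe^{-\mu/\eta}\to0$. Put $D_t=\eta_tP_t/(1-b_1^t)$, with $D_0=0$ and $P_0=I$, and define
$$\zeta_t=\phi_t-\tfrac{b_1}{1-b_1}D_{t-1}m_{t-1},\qquad Y_t=\mathcal L(\zeta_t)-\mathcal L^\star .$$
Stop when $\zeta_t$ leaves a small compact neighborhood of the path $\theta$ or when $Y_t>\eta^{1/4}$. Until then, gradients are bounded, $P_t$ stays in a compact set of positive matrices, and $\|\zeta_t-\phi_t\|\le C\eta$. By Assumption 1, the quantities $Y_t$, $\|\nabla\mathcal L(\zeta_t)\|^2$, and $\operatorname{dist}(\zeta_t,\Gamma)^2$ are comparable. Symmetry of the noise gives
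$$\mathbb E_t\hat g_t=\nabla\mathcal L(\phi_t)+s_t\nabla R(\phi_t)+O(\eta^2).$$

For Adam, $\hat\psi_t=(1-\omega_t)\hat\psi_{t-1}+\omega_t\hat g_t^{\odot2}$ with $\omega_t=(1-b_2)/(1-b_2^t)\le1-b_2+1/t$. Each coordinate of $\hat\psi_t^{1/2}$ is bounded and decreases by at most $C\omega_t$ per step. Hence $\sum_t\|P_t-P_{t-1}\|\le C\eta^{-1/10}$. The identity
$$\zeta_{t+1}-\zeta_t=-D_t\hat g_t-\tfrac{b_1}{1-b_1}(D_t-D_{t-1})m_{t-1}$$
and monotonicity of the LR now give
$$\zeta_{t+1}=\zeta_t-\eta_tP_{t-1}\hat g_t+r_t,\qquad\sum_t\|r_t\|\le C\eta^{9/10}.$$

**Distance to $\Gamma$.** Without $r_t$, the increment of $Y_t$ has conditional mean at most $\eta_t(-\mu Y_t+C\eta)$, and its square is at most $C\eta_t^2Y_t+C\eta^4$. The increment of $Y_t^2$ therefore has conditional mean at most $C\eta^3$. The term $r_t$ adds at most $C\|r_t\|$. The stopped process thus has $\mathbb EY^2\le C\eta^{9/10}$, and stopping through $Y$ has probability at most $C\eta^{2/5}$.

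**Motion along $\Gamma$.** Let $\bar\phi_t=\Phi_{P_{t-1}}(\zeta_t)$. By (2), changes of $P_t$ move $\bar\phi_t$ by $O(\eta^{1/8-1/10})$ in total, and the $r_t$ contribute $o(1)$. With $P=P_{t-1}$, the remaining increment is
$$-\eta_t\,\partial\Phi_P(\zeta_t)P\hat g_t+\tfrac12\eta_t^2\,\partial^2\Phi_P(\zeta_t)[P\hat g_t\hat g_t^\top P]+o(\eta^2).$$

On $\Gamma$, the clean example gradients have mean zero and covariance $\nabla^2\mathcal L$. They are therefore normal to $\Gamma$ and are annihilated by $\partial\Phi_PP$. So the increment is $o(\eta)$, and its martingale part sums to $o(1)$ in probability, uniformly in $t$, by Doob's inequality.

We also have $\mathbb E_t\hat g_t\hat g_t^\top=\nabla^2\mathcal L(\bar\phi_t)/M+o(1)$ and
$$\partial\Phi_P(\zeta_t)P\nabla\mathcal L(\phi_t)=\big(\partial\Phi_P(\zeta_t)-\partial\Phi_P(\phi_t)\big)P\nabla\mathcal L(\phi_t)=o(\eta).$$
By (3), the conditional mean of the increment is
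$$-\frac\Lambda T\,\nabla^P\Big[\tfrac12a^2\operatorname{tr}(P\nabla^2\mathcal L)+zavR\Big](\bar\phi_t)+o(1/T).\tag{4}$$

In particular, $\bar\phi_t$ moves by $o(1)$ in probability over $o(T)$ steps. The average $\hat\psi_t$ has memory $1/(1-b_2)=o(T)$, and its martingale part has variance at most $C\omega_t$. Hence $T^{-1}\sum_t\|P_{t-1}-P(\bar\phi_t)\|\to0$ in probability.

At $P=P(\bar\phi_t)$, the chain rule turns (4) into $1/T$ times the field in (1). This field is locally Lipschitz, because $(\partial_j^2\mathcal L)^{1/2}=(\mathbb E(\partial_j\ell)^2)^{1/2}$ on $\Gamma$. Grönwall's inequality gives $\max_t\|\bar\phi_t-\theta(\tau_t)\|\to0$ in probability up to stopping. So $\zeta_t$ leaves the neighborhood with vanishing probability, and the claim follows. □

### A.2 Proof of Proposition 1

When $v=a$, the point $\theta^\star_z$ is stationary for the flow. The set of pairs that lie coordinatewise above some $(S(\theta),R(\theta))$ is closed, convex, and bounded below. Each of its points lies above a minimal point. A minimal point has a supporting line with a nonnegative normal, so it comes from $\theta_c^\star$ for some $c\in[0,\infty]$. Continuity in $c$ covers $c=\infty$. □

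### A.3 Upper bound in Theorem 1

Let $\gamma$ be monotone with $1<\kappa<\infty$, the other cases being immediate. Since $F_c=c(R+S/c)$, exchanging $S$ and $R$ replaces $\gamma$ by $1/\gamma$ and changes only the speed of the flow. The argument below does not use the speed, so assume that $\gamma$ is nondecreasing.

Fix $z\in[1/\kappa,1]$ and $0<b<z$. Along the cooldown, consider
$$Q=\frac{F_c(\theta)-V(b)}{c-b}=R(\theta)+\frac{F_b(\theta)-V(b)}{c-b}.$$
By the first expression, the motion of $\theta$ does not increase $Q$. By the second, raising $c$ does not increase $Q$, because $F_b\ge V(b)$. This includes jumps of $c$.

Thus $Q$ never exceeds its initial value $(V(z)-V(b))/(z-b)$. The function $V$ is concave, as an infimum of affine functions. Let $b\uparrow z$ and write $V'$ for the left derivative. Since $\kappa z\ge1$,
$$F_1(\theta^z(1))\le F_{\kappa z}(\theta^z(1))\le V(z)+(\kappa-1)zV'(z).\tag{5}$$

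Let $m=\inf_zF_1(\theta^z(1))$. Concavity and $V(0)\ge0$ give $zV'(z)\le V(z)$, so (5) at $z=1/\kappa$ gives $V(1/\kappa)\ge m/\kappa$. Inequality (5) also shows that the Lipschitz function $z^{1/(\kappa-1)}(m-V(z))$ has a nonpositive derivative almost everywhere on $[1/\kappa,1]$. Therefore
$$m-V(1)\le\kappa^{-1/(\kappa-1)}(1-1/\kappa)\,m,$$
which is $m\le\rho(\kappa)V(1)$. □

### A.4 Lower bound in Theorem 1

We split $\theta=(x,u)$ into a slow part $x$ and a fast part $u$. Call $(x,u)$ an *outcome* of $(S,R)$ if, for some $z\in[0,\infty]$:

- $x$ is the first component of a minimizer of $G_z$, and
- if $0<z<\infty$, then $u$ minimizes $G_{z\gamma_1}(x,\cdot)$.

**Lemma 2** (Separation of speeds)**.** *Let $S,R\ge0$ be finite, convex, and coercive. If $\operatorname{Price}(a,v)<\infty$, some outcome satisfies $F_1\le\operatorname{Price}(a,v)\min F_1$.*

*Proof.* First suppose that $S,R$ are smooth, positive, and $\mu$-strongly convex. Composing them with $(x,u)\mapsto(\sqrt\epsilon x,u/\sqrt\epsilon)$ gives a convex problem. In the original variables its flow is
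$$\dot x=-\epsilon a^2\nabla_xF_c,\qquad\dot u=-\epsilon^{-1}a^2\nabla_uF_c .$$
Take $\epsilon_n\to0$ and peaks $z_n$ whose endpoints have $F_1\le\operatorname{Price}(a,v)\min F_1+1/n$. By coercivity, we may assume that the endpoints converge and that $z_n\to z\in[0,\infty]$. We show that their limit is an outcome.

Write $\theta_z^\star=(x^\star,u^\star)$. Convexity gives
$$\frac d{d\tau}\Big(\|x-x^\star\|^2+\epsilon_n^2\|u-u^\star\|^2\Big)\le2\epsilon_na^2\big(F_c(\theta^\star_z)-F_c(\theta)\big)\le C\epsilon_n .\tag{6}$$
For finite $z$, the last step uses $a^2c\le z_n$. For $z=\infty$, it uses that $\theta^\star_\infty$ minimizes $R$. Since $\theta^\star_{z_n}\to\theta^\star_z$, we obtain $x\to x^\star$ uniformly on $[0,1]$.

Now let $0<z<\infty$, and let $\bar u$ minimize $G_{z\gamma_1}(x^\star,\cdot)$. Strong convexity gives, almost everywhere,
$$\frac d{d\tau}\|u-\bar u\|\le-\epsilon_n^{-1}a^2(1+c)\Big(\mu\|u-\bar u\|-\|\nabla_uG_c(x,\bar u)\|\Big).$$
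The last norm is bounded, so $u$ is bounded. For each $\delta>0$ there is $\tau_0<1$ such that this norm is at most $\delta$ on $[\tau_0,1)$ for large $n$. Since $\epsilon_n^{-1}\int_{\tau_0}^1a^2\to\infty$, we get $\limsup\|u(1)-\bar u\|\le\delta/\mu$. Hence $u(1)\to\bar u$.

For general $S,R$, convolve both with a symmetric mollifier of width $1/n$ and add $(1+\|\theta\|^2)/n$. The new functions dominate $S,R$ and converge to them locally uniformly. Their minimizers and the outcomes just obtained are bounded by coercivity. Pass to a subsequence on which these points and the associated values of $z$ converge. Limits of minimizers are minimizers, so the limit is an outcome of $(S,R)$ with the stated bound. □

**The extremal problem.** Let $\kappa>1$. Exchanging $S$ and $R$ in the definition of an outcome inverts $\gamma_1$, so assume $\gamma_1=\kappa$. Choose $1<k<\kappa$, a number $q\in(k/\kappa,1)$, and an integer $n$. Put $r_i=q^i$ for $0\le i<n$ and $r_n=0$. For a small $\delta>0$, define points in the $(S,R)$ plane by
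$$p_i=(1-r_i^{1/k},\,r_i),\qquad p_*=(1+\delta,\,\delta).$$
Let $\mathcal P$ be the polytope of pairs $(x,u)$ in which $x$ is a probability vector on $\{0,\dots,n\}$ and $0\le u_i\le x_i$. Set
$$(S,R)=\sum_i\big[u_ip_i+(x_i-u_i)p_*\big]+K\operatorname{dist}_{\ell_1}\big((x,u),\mathcal P\big)\,(1,1),$$
where $K$ exceeds the $\ell_1$ Lipschitz constants of both linear parts.

Both functions are convex, nonnegative, and coercive. Moving from outside $\mathcal P$ to a nearest point of $\mathcal P$ strictly lowers both. If $x$ is a probability vector, clipping each $u_i$ to $[0,x_i]$ gives a nearest point. It therefore suffices to consider outcomes in $\mathcal P$.

The point $p_*$ is worse than $p_n=(1,0)$ in both coordinates. So at a minimizer of $G_z$, the vector $x$ is supported on indices whose $p_i$ is optimal at weight $z$. Suppose that such an index has $0<i<n$. Then $0<z<\infty$, and comparison with $p_{i-1}$ gives
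$$z\ge\frac{r_{i-1}^{1/k}-r_i^{1/k}}{r_{i-1}-r_i}\ge\frac1k\,r_{i-1}^{1/k-1}\ge\frac qk\,r_i^{1/k-1}.$$
The final weight thus satisfies $\kappa zr_i\ge(\kappa q/k)\,r_i^{1/k}$, with $\kappa q/k>1$. For $\delta$ small enough, depending only on $k,\kappa,q,n$, it follows that
$$\kappa z(r_i-\delta)>r_i^{1/k}+\delta .$$
This says that $p_*$ is strictly better than $p_i$ at the final weight, so $u_i=0$.

Every outcome in $\mathcal P$ is therefore a mixture of $p_0=(0,1)$, $p_n$, and $p_*$, and has $F_1\ge1$. Lemma 2 gives
$$\operatorname{Price}(a,v)\ge\Big[\min_i\big(1-r_i^{1/k}+r_i\big)\Big]^{-1}.$$
The function $1-r^{1/k}+r$ has its minimum $1/\rho(k)$ at $r=k^{-k/(k-1)}$. Let $q\to1$ with $q^n\to0$, and then let $k\uparrow\kappa$. □

### A.5 Uniqueness in Theorem 1

Proposition 1 gives price 1 when $v=a$. Suppose $v\ne a$. By right-continuity, the two shapes differ on an interval. For $\nu>0$, take
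$$S=1+\tfrac12(x-1)^2+\tfrac\nu2(u-1)^2,\qquad R=1+\tfrac12x^2+\tfrac\nu2u^2 .$$
Both coordinates of $\theta_z^\star$ equal $1/(1+z)$, and they evolve independently. At $z=1$,
$$u(1)-\tfrac12=\frac\nu2\int_0^1a(a-v)\exp\Big(-\nu\int_\tau^1a(a+v)\Big)d\tau .$$
By uniqueness of the Laplace transform, this is nonzero for some $\nu$. Fix that $\nu$, and slow down only $x$ by the factor $\epsilon$, as in Lemma 2.

If the price were 1, there would be peaks $z_\epsilon$ whose endpoints tend to $(\frac12,\frac12)$ as $\epsilon\to0$. Estimate (6), applied to $x$ alone, forces $z_\epsilon\to1$. But $u(1)$ is continuous in $z$ and independent of $\epsilon$, so it does not tend to $\frac12$. □

### A.6 Proof of Theorem 2

**Reduction.** At diagonal $A,B$, the gradients of the constraints $W_{j+1,j}$ are off-diagonal, while those of $S$ and $R$ are diagonal. The flow therefore preserves the form $A=-B=\operatorname{diag}(\sqrt{q_j})$. With $L=\Lambda/(2N)$, it becomes
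$$\dot q_j=La^2q_j\big(z\gamma\,(w_j-q_j)-1\big).$$
Everywhere on $\Gamma$ we have $8NF_1\ge\sum_j(2|W_{jj}-w_j|+W_{jj}^2)$, and the right side is smallest at $W_{jj}=1$. So $q_j=w_j-1$ is a global optimum, and
$$8N\operatorname{Gap}=\sum_j\big(q_j(1)-w_j+1\big)^2 .$$

Put $h_j=(w_j-1)/q_j-1$, $U(\tau)=L\int_\tau^1a^2$, and $X(\tau)=Lz\int_\tau^1av$. The equation for $h_j$ is linear, with solution
$$h_j(1)=h_j(0)e^{U(0)-w_jX(0)}+L\int_0^1a^2(1-z\gamma)\,e^{U-w_jX}d\tau.\tag{7}$$
For $v=a$ and $z=1$, this gives $h_j(1)=h_j(0)e^{-(w_j-1)U(0)}$, which proves the first bound.

For the taper, write $r=1-\tau$. By analyticity there is an integer $n$ such that, for small $r$, the ratio $\gamma$ is monotone and $a,v,|\gamma'|\ge r^n$. Let $z_0=\int_0^1 a^2\big/\big(2\max_jw_j\int_0^1 av\big)$.

**Small peaks.** If $z\le z_0$, then $q_j(1)\le q_0e^{-U(0)/2}\to0$. The gap is bounded away from zero.

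**Large peaks.** Let $z\ge L^{4n+3}$. The function $w_j/q_j-1$ satisfies (7) with $1-z\gamma$ replaced by 1. The range $r\le L^{-2}$ contributes $O(1/L)$. Outside this range, $X\ge L^2/(2n+1)$ and $U\le L$. Hence $q_j(1)\to w_j$, and the gap is again bounded away from zero.

**Remaining peaks.** Let $z_0\le z\le L^{4n+3}$, and let $1-z\gamma$ change sign at $\tau_1,\dots,\tau_k$, where $k\le N-3$. Choose a unit vector $\alpha\in\mathbb R^N$ such that
$$f(x)=\sum_j\alpha_je^{-w_jx}$$
vanishes at each $X(\tau_i)$ and to order $N-1-k\ge2$ at $X(0)$. These are $N-1$ linear conditions. By Rolle's theorem, $f$ has at most $N-1$ real zeros counted with multiplicity, so it has no others. Thus $(1-z\gamma)f(X)$ has constant sign.

The value $h_j(0)$ is an affine function of $w_j$. The double zero at $X(0)$ therefore cancels the first term of (7) in $\sum_j\alpha_jh_j(1)$. Since $U\ge0$,
$$\|h(1)\|\ge L\int_0^1a^2\,|1-z\gamma|\,|f(X)|\,d\tau.\tag{8}$$

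Let $r_0=L^{-4n-5}$. The monotone function $1-z\gamma$ changes by at least $z_0r_0^{n+1}$ across $r\in[2r_0,3r_0]$. Hence $|1-z\gamma|\ge z_0r_0^{n+1}/2$ on one of the intervals $[r_0,2r_0]$ and $[3r_0,4r_0]$. On that interval, $a\ge r_0^n$ and $z_0r_0^{2n}\le|X'|\le L^{4n+4}$. Its image under $X$ is an interval $I\subset[0,4/L]$ of length at least $z_0r_0^{2n+1}$.

The Vandermonde matrix of the $w_j$ is invertible, so $\max_{i<N}|f^{(i)}|\ge\mu$ on $[0,1]$, uniformly over unit $\alpha$. Taylor expansion and equivalence of norms on polynomials give
$$\int_I|f|\ge\mu|I|^N-C|I|^{N+1}.$$
Substitution in (8) yields $\|h(1)\|\ge L^{-C}$ for large $L$. Finally,
$$|q_j-w_j+1|\ge\tfrac12(w_j-1)\min(|h_j|,1),$$
which proves the second bound.

**The standard shapes.** In each mismatched pair, $\gamma$ is not constant near 1. If one shape is step, $\gamma$ is monotone on four intervals, which allows at most seven sign changes. Cosine and WSD are each concave and then convex, so they cross a line at most four times. Their ratio to each other is monotone. Hence $N=10$ suffices. □
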